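\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\val}{\operatorname{val}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\GOAL}{\mathrm{GOAL}}
\newcommand{\TRAP}{\mathrm{TRAP}}
\newcommand{\HALF}{\mathrm{HALF}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Luc}{\mathsf{Luc}}
\newcommand{\Dan}{\mathsf{Dan}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\IV}{I_{\mathrm{VI}}}
\newcommand{\IS}{I_{\mathrm{SI}}}
\newcommand{\mix}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{How much faster than value iteration can strategy iteration be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On concurrent reachability games, strategy iteration never needs more
iterations than value iteration, and both are doubly exponential in the worst
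case. We ask how far apart they can be on the same game, assuming exact
arithmetic and the usual uniform initial strategy. We construct games with
$O(n)$ positions and at most $m$ actions per player in each position on which,
for every $\epsilon\le 1/64$, value iteration needs at least
$\frac12(4\epsilon)^{1-m^n}$ iterations to get within $\epsilon$ of the values,
while strategy iteration needs only $O(n\log\log(1/\epsilon))$. We prove a
corresponding doubly exponential upper bound on the gap when strategy iteration
uses basic solutions of its matrix games. No algorithm can tell when such a
speed-up occurs: already for two actions, it is undecidable whether strategy
iteration converges at least geometrically on a given game, although this
question is decidable for value iteration. It is also undecidable whether
strategy iteration terminates.
\end{abstract}

\section{Introduction}
\subsection{The problem and a summary of results}

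We study \emph{deterministic concurrent reachability games}
\cite{Everett,AHK}, or just \emph{games}. A game has $N$ non-terminal positions
and two terminal ones, GOAL and TRAP. Every non-terminal position carries a
matrix of pointers to positions, with at most $m$ rows and at most $m$ columns.
In each round one player, \emph{Dante}, picks a row, and his opponent,
\emph{Lucifer}, simultaneously picks a column. Play follows the chosen pointer,
and Dante wins if it ever reaches GOAL. The \emph{value} $v_i$ is the supremum
of the winning probabilities that Dante can guarantee from position $i$. A
\emph{stationary strategy} $x$ for Dante consists of a distribution $x_i$ on
rows for each $i$. It is \emph{$\epsilon$-optimal} if it guarantees
$v_i-\epsilon$ from every $i$. Its \emph{patience} is the reciprocal of the
smallest non-zero probability in it.

For $w\in\mathbb{R}^N$, let $A_i(w)$ be the matrix of position $i$ with GOAL
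replaced by $1$, TRAP by $0$, and every other position $j$ by $w_j$. Let
$F(w)_i=\val A_i(w)$ be the value of this matrix game. The vector $v$ is the
least fixed point of $F$ in $[0,1]^N$. We compare the two classical ways of
approaching it from below.
\begin{enumerate}
\item \emph{Value iteration} computes $\tilde v^0=0$ and
$\tilde v^{t+1}=F(\tilde v^t)$.
\item \emph{Strategy iteration} \cite{HK,CAH} starts from the strategy $x^1$
that is uniform in every position. At time $t$ it computes the
\emph{valuations} $v^t_i$, which are Dante's winning probabilities when Lucifer
plays a best reply to $x^t$. If $F(v^t)_i>v^t_i$, position $i$ is
\emph{switched}, and $x^{t+1}_i$ is a maximin strategy of $A_i(v^t)$. Otherwise
$x^{t+1}_i=x^t_i$.
\end{enumerate}
All arithmetic is exact. We write $\IV(\epsilon)$ and $\IS(\epsilon)$ for the
first time at which the respective algorithm is within $\epsilon$ of $v$ in
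every position. Strategy iteration \emph{terminates} if at some time it switches
no position, or equivalently if $v^t=v$ for some $t$.

Chatterjee, de Alfaro and Henzinger \cite{CAH} proved that
$\tilde v^t\le v^t\le v$, so strategy iteration is never the slower of the two.
Hansen, Ibsen-Jensen and Miltersen \cite{HIM} showed that both algorithms need
$2^{m^{\Theta(N)}}$ iterations in the worst case for constant accuracy. Their
hard instances $P(N,m)$ generalize the Purgatory games of Hansen, Kouck\'y and
Miltersen \cite{HKM}. Their analysis suggests that evaluating strategies is of
little help once concurrency is the source of the difficulty. On $P(1,m)$ the
two algorithms produce identical valuations. On $P(N,m)$ the patience of $x^t$
is only $O(mt)$, whereas near-optimal play requires doubly exponential patience.

This raises a question that worst case bounds do not address. \emph{How much
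faster than value iteration can strategy iteration be on the same game, and can
one tell from the game whether it will be faster?} A singly exponential gap is
folklore. On a Markov chain, strategy iteration is exact at once, while value
iteration can take exponentially long (see Condon \cite{Condon}). Turn-based
games with fair coins cannot give more, since for them
$\IV(\epsilon)\le 2^{O(N)}\log(1/\epsilon)$. We know of no earlier example with
a larger gap, and of none on which strategy iteration converges geometrically
while value iteration does not.

Our main result (Theorem~\ref{thm-gap}) is that the gap can be doubly
exponential, both in the size of the game and, for a fixed game, as
$\epsilon\to0$. For all $n\ge1$ and $m\ge2$ we construct a game with $O(n)$
positions and at most $m$ actions such that, for all $\epsilon\le1/64$,
\[
\IV(\epsilon)\ \ge\ \tfrac12(4\epsilon)^{1-m^n}
\qquad\text{and}\qquad
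\IS(\epsilon)\ =\ O\bigl(n\log\log(1/\epsilon)\bigr).
\]
The first bound has the same form as the general upper bound
$(1/\epsilon)^{m^{O(N)}}$ of \cite{HIM}. The second has the dependence on
$\epsilon$ that one associates with Newton's method. In particular, the need for
doubly exponential patience does not by itself make strategy iteration slow.

In the other direction, a simple argument (Theorem~\ref{thm-upper}) gives
\[
\IV(2\epsilon)\ \le\ 2^{(Nm)^{O(\IS(\epsilon))}}\log(1/\epsilon)
\]
for every game, provided that the maximin strategies used are basic solutions.
Our games with $m=n$ and constant $\epsilon$ meet this bound up to the constant
in the top exponent.

The second half of the question has a negative answer. From a two-counter
machine and a number $n$ we construct a game with two actions on which
$\IS(\epsilon)=O(\log(1/\epsilon))$ if the machine runs forever, and
$\IS(\epsilon)=\Omega(\epsilon^{-2^{n-1}})$ if it halts
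(Theorem~\ref{thm-rate}). So it is undecidable whether strategy iteration
converges at least geometrically. On the way we show that its termination is
undecidable (Theorem~\ref{thm-term}). For value iteration, in contrast, either
$\IV(\epsilon)=O(\log(1/\epsilon))$ or $\IV(\epsilon)=\Theta(\epsilon^{-a})$ for
a rational $a>0$, and both the case and the exponent are computable
(Theorem~\ref{thm-vi}).

The closest earlier results on predicting these algorithms concern games without
concurrency. Fearnley and Savani \cite{FS} showed that it is PSPACE-complete to
decide whether strategy iteration on a turn-based game ever makes a given
switch. Such runs always terminate. For Markov decision processes, Balaji
\emph{et al.}\ \cite{BKNPS} showed that predicting value iteration at a time
given in binary is EXPTIME-complete, and Varonka and Watanabe \cite{VW} studied
the decidability of whether it hits a given vector. Our undecidability results
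concern the algorithm and not the games themselves, whose values can be
approximated in polynomial time by a recent result of Asadi, Chatterjee,
Ibsen-Jensen and Totzke \cite{ACIT}.

Our constructions work for every choice among maximin strategies and best
replies. They do use the uniform start and exact arithmetic, and we make no
claim about other initial strategies or rounded computations.

\subsection{Outline of the proofs}

Consider one attempt at Purgatory in which success is worth a prize $\pi$, being
sent back is worth $b<\pi$, and losing is worth $0$. The maximin strategies
depend only on $b/\pi$. If $b/\pi=1-\delta$, then repeating the attempt with
these strategies wins the prize with probability more than $1-\delta$. In
Purgatory itself the prize is $1$ and $b$ is the current valuation, so the
algorithm only ever aims for what it already has.

We make the algorithm \emph{underestimate the prize}. If the valuation of the
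prize is barely above $b$, the algorithm computes an extremely patient strategy.
We then let the valuation of the prize jump at exactly the moment when Dante
starts to use that strategy. To repeat the trick we take two copies of
Purgatory, so that one is prepared while the other is in use. Value iteration
keeps no strategies and gains nothing from this.

The timing comes from a clock built into the game. Its basic element is a
$2\times2$ position whose valuation is an affine function of the
\emph{previous} valuation of another position. This adapts the observation of
\cite{HIM} that the two algorithms agree on $P(1,m)$. A clock alternating between
two copies of a construction is also used, for a different purpose, in
\cite{FS}.

The same delay element lets strategy iteration iterate any circuit of averages
and maxima. We encode a counter machine in such a circuit, removing subtraction
by offsets much as in \cite{BKNPS}. While the machine runs, it keeps Dante from
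closing a profitable cycle by offering him switches that look slightly better.
This way of stalling the algorithm is due to Friedmann \cite{Friedmann}; here it
can go on forever. When the machine halts, the cycle closes. We use that event
to disconnect the clock, after which the game behaves like ordinary Purgatory.

\section{Theorems and Proofs}

\subsection{Standard facts and an upper bound on the gap}

The map $F$ is monotone, and $F(w+\eta)\le F(w)+\eta$ for scalars $\eta\ge0$.
By induction on $t$, it follows that for $w\ge0$ and $\eta\ge0$,
\begin{equation}\label{eq-barrier}
F(w)\le w+\eta\quad\text{implies}\quad\tilde v^t\le w+t\eta\ \text{ for all }t.
\end{equation}
Both $\tilde v^t$ and $v^t$ are non-decreasing in $t$ and converge to $v$
\cite{CAH}. The optimality equation for Lucifer's best reply is
\begin{equation}\label{eq-eval}
v^t_i=\min_j\,\bigl(x^t_iA_i(v^t)\bigr)_j .
\end{equation}
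It shows that $x_i^t$ is already maximin in $A_i(v^t)$ if $i$ is not switched.
Thus $x^{t+1}_i$ is \emph{always} maximin in $A_i(v^t)$, and therefore
\begin{equation}\label{eq-sandwich}
v^t\le F(v^t)\le v^{t+1}.
\end{equation}
In particular, if each position that $i$ points to has the same valuation at
times $t$ and $t+1$, then $v_i^{t+1}=F(v^t)_i$. We call this \emph{settling}.

\begin{lemma}[{\cite[Lemma 3]{HIM}}]\label{lem-patience}
If a game has an $\epsilon$-optimal stationary strategy of patience at most $l$,
and $k\ge1$, then value iteration has error at most $\epsilon+\exp(-k)$ after
$kNl^N$ iterations.
\end{lemma}

\begin{theorem}\label{thm-upper}
Let $m\ge2$ and $0<\epsilon\le1/2$. Suppose that every switch chooses a basic
solution, that is, an extreme point of the set of maximin strategies. Then
$\IV(2\epsilon)\le2^{(Nm)^{O(\IS(\epsilon))}}\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
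Suppose that in each position the probabilities of $x^t$ have a common
denominator at most $l_t$. We may take $l_1=m$. Fix a pure stationary best
reply. The positive valuations of non-terminal positions are the unique solution
of the linear equations of the resulting Markov chain. After clearing
denominators, each row of this system has $\ell_1$-norm at most $2l_t$. By
Cramer's rule, the entries of $v^t$ have a common denominator
$\Delta\le(2l_t)^N$.

An extreme maximin strategy of the integer matrix $\Delta A_i(v^t)$, together
with the value of that matrix, solves a non-singular integer system of order at
most $m+1$ with coefficients at most $\Delta$ in absolute value. So we may take
$l_{t+1}=((m+1)(2l_t)^N)^{m+1}$, which gives $l_t\le2^{(Nm)^{O(t)}}$. For
$t=\IS(\epsilon)$, the strategy $x^t$ is $\epsilon$-optimal and has patience at
most $l_t$. Apply Lemma~\ref{lem-patience} with $k=\lceil\ln(1/\epsilon)\rceil$.
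\end{proof}

\subsection{Gadgets that make strategy iteration keep time}

The important positions in our games will have value $1/2$. For a position $p$
we therefore write
\[
u^t(p)=2v^t_p,\qquad d^t(p)=1-u^t(p),
\]
and call $d^t(p)$ the \emph{deficit} of $p$. We omit $t$ when it is clear from
the context. Deficits never increase with time. TRAP has deficit $1$ and GOAL
has deficit $-1$.

Given positions $p$ and $q$, we define new positions by their pointer matrices:
\[
\Coin(p,q)=\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad
\Luc(p,q)=\begin{pmatrix}p&q\\p&q\end{pmatrix},\qquad
\Dan(p,q)=\begin{pmatrix}p&p\\q&q\end{pmatrix}.
\]
Their behavior follows at once from \eqref{eq-eval}.
\begin{itemize}
\item At $\Coin(p,q)$ the uniform strategy is always maximin, so it is never
switched. The deficit is $(d^t(p)+d^t(q))/2$ at all times.
\item The deficit of $\Luc(p,q)$ is $\max(d^t(p),d^t(q))$ at all times.
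\item The deficit of $\Dan(p,q)$ is a convex combination of $d^t(p)$ and
$d^t(q)$. If $d^t(p)<d^t(q)$, then at time $t+1$ the position \emph{selects}
$p$, meaning that it moves to $p$ with probability $1$. The same holds with $p$
and $q$ exchanged. If $d^t(p)=d^t(q)$, it is not switched.
\end{itemize}
Let $\HALF=\Coin(\GOAL,\TRAP)$, which has deficit $0$. For dyadic rationals
$\alpha_i\ge0$ of sum at most $1$, let $\mix{\sum_i\alpha_ip_i}$ be the root of
an acyclic network of coins that leads to $p_i$ with probability $\alpha_i$ and
otherwise to HALF. Its deficit is $\sum_i\alpha_id^t(p_i)$. The network
$\mix{(1-2^{-g})p+2^{-g}q}$ can be made of $g$ coins.

The \emph{delay} and \emph{squaring} gadgets are
\[
\Del(p)=\begin{pmatrix}\GOAL&\Coin(p,\TRAP)\\ \TRAP&\Coin(p,\GOAL)\end{pmatrix},
\qquad
\Sq(p)=\begin{pmatrix}p&\HALF\\ \Coin(q,\GOAL)&\Coin(q,\HALF)\end{pmatrix}
\text{ with }q=\Del(p).
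\]
The four positions written as $\Coin$ in this display are \emph{auxiliary}. All
other non-terminal positions are \emph{regular}. Our games obey three
conventions:
\begin{itemize}
\item The arguments of $\Del$ and $\Sq$ are regular.
\item Regular positions other than HALF, $\Del$ and $\Sq$ point only to regular
positions and to TRAP.
\item No cycle of pointers consists of coins only.
\end{itemize}

Let $\bar w$ assign $1/2$ to every regular position, and to every auxiliary coin
the average over its two successors. Then $F(\bar w)\le\bar w$. Indeed, the
matrix of $\Del$ becomes
$\left(\begin{smallmatrix}1&1/4\\0&3/4\end{smallmatrix}\right)$, of value $1/2$,
the second column of $\Sq$ becomes constantly $1/2$, and the other cases are
immediate. By \eqref{eq-barrier} we get $v\le\bar w$, so regular positions have
deficits in $[0,1]$. The error $v_p-v^t_p$ at a coin is the average of the errors
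at its successors. Hence
\begin{equation}\label{eq-error}
\|v-v^t\|_\infty\le\tfrac12\max\{d^t(p): p\text{ is non-terminal and not a coin}\}.
\end{equation}

\begin{lemma}\label{lem-gadgets}
We have $d^1(\Del(p))=d^1(p)/2$. For all $t\ge1$,
\[
d^{t+1}(\Del(p))=\frac{d^t(p)}3,\qquad\text{and}\qquad
d^{t+1}(\Sq(p))=\frac{d^t(p)^2}{3(1+2d^t(p))}\quad\text{if }d^t(p)>0.
\]
\end{lemma}

\begin{proof}
If Dante plays the first row of $\Del(p)$ with probability $\alpha$, the two
columns pay $\alpha$ and $(v^t_p+1-\alpha)/2$ at time $t$. Taking $\alpha=1/2$
gives the first claim. The unique maximin strategy is $\alpha=(1+v_p^t)/3$, and
it makes the two payoffs equal. At time $t+1$ the payoff of the first column is
unchanged and that of the second has not decreased. So the new valuation is
$(1+v^t_p)/3$, which is the second claim.

If Dante plays the second row of $\Sq(p)$ with probability $\beta$, the larger of
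the expected deficits in the two columns is
\[
\tfrac12\beta\,d(q)+\max\bigl(0,\ (1-\beta)d(p)-\tfrac12\beta\bigr).
\]
At time $t$ we have $1\ge d^t(q)\ge d^{t+1}(q)=d^t(p)/3>0$. So this function of
$\beta$ strictly decreases up to $\beta=2d^t(p)/(1+2d^t(p))$ and strictly
increases afterwards. That $\beta$ is therefore played at time $t+1$. The maximum
is then $0$, because $d^{t+1}(p)\le d^t(p)$, and the first term is
$\beta d^t(p)/6$.
\end{proof}

Finally, we define \emph{timers} by $T_1=\Dan(\HALF,\TRAP)$ and
$T_j=\Dan(T_{j-1},\mix{\frac14\TRAP})$ for $j\ge2$.

\begin{lemma}\label{lem-timer}
The deficit of $T_j$ lies in $(1/4,1/2]$ at time $1$, equals $1/4$ at times
$2\le t\le j$, and equals $0$ at times $t>j$.
\end{lemma}

\begin{proof}
At time $1$ the deficit of $T_1$ is $1/2$, and that of $T_j$ is the average of
$d^1(T_{j-1})$ and $1/4$. This gives the first claim. Hence at time $2$ the
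position $T_1$ selects HALF and every other timer selects its second argument.
By induction on $j\ge2$, the two arguments of $T_j$ are tied at times
$2,\dots,j-1$, and the first has deficit $0$ from time $j$ on.
\end{proof}

\subsection{Two alternating Purgatories and the doubly exponential gap}
\label{sec-gap}

For $0<b\le\pi$, let $B(b,\pi)$ be the $m\times m$ matrix with $\pi$ on the
diagonal, $b$ above it and $0$ below it. Its value is $b/(1-(1-b/\pi)^m)$
\cite[Lemma 17]{HIM}. To check this, note that row probabilities proportional to
$(1-b/\pi)^{i-1}$ equalize the columns, and the same probabilities in reverse
order equalize the rows. Put
\[
\Phi_j(b,\pi)=\frac{b}{1-(1-b/\pi)^{m^j}} .
\]
Then
\begin{equation}\label{eq-phi}
\Phi_0(b,\pi)=\pi,\qquad \val B\bigl(b,\Phi_j(b,\pi)\bigr)=\Phi_{j+1}(b,\pi),
\qquad \Phi_j(b,\pi)>b\ \text{ if }b<\pi .
\end{equation}

We now define the game $G(n,m,E)$. The parameter $E$ is either TRAP or a regular
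position of another game obeying our conventions, which then becomes a subgame.
Only $E=\TRAP$ is needed before Section~\ref{sec-rate}. Let $L=n+4$,
$\gamma=16^{-L}$, $j_1=2L+1$ and $j_0=3L+1$. For $c\in\{0,1\}$, the \emph{clock}
has the positions
\[
K_c=\Luc\bigl(T_{j_c},\ \Del^{2L-1}(\Sq(K_c))\bigr),\qquad
S_c=\Dan\bigl(\mix{2^{c-2}K_c},\ E\bigr),
\]
where $\Del^{2L-1}$ is a chain of $2L-1$ delays. The main part of the game has
the positions
\begin{align*}
H&=\Dan(Y_0,Y_1),& Y_c&=\Luc(S_c,U_c),&
U_c&=\Dan\bigl(Z_{c,1},\mix{\tfrac1{16}\TRAP}\bigr),\\
V&=\begin{pmatrix}\HALF&H\\ \TRAP&\HALF\end{pmatrix},&
J&=\mix{(1-\gamma)H+\gamma V},&
W_c&=\Dan\bigl(J,\mix{\tfrac12S_c}\bigr),
\end{align*}
together with $Z_{c,1},\dots,Z_{c,n}$. The $m\times m$ matrix of $Z_{c,i}$ points
to $Z_{c,i+1}$ on the diagonal, to $H$ above it and to TRAP below it, where
$Z_{c,n+1}$ means $W_c$.

Thus the positions $Z_{c,i}$ form a copy of $P(n,m)$ in which success leads to
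the prize $W_c$ and undershooting leads to the hub $H$. The game $G(n,m,\TRAP)$
has $O(n)$ positions, and all except the $Z_{c,i}$ are $2\times2$.

\begin{lemma}\label{lem-vi}
If $H$ has value $1/2$ in $G(n,m,E)$, then
$\IV(\epsilon)\ge\frac12(4\epsilon)^{1-m^n}$ for $0<\epsilon\le1/64$.
\end{lemma}

\begin{proof}
Let $\delta=4\epsilon\le1/16$, $b=1-\delta$ and $M=m^n$. Let $w$ agree with
$\bar w$, except that
\[
2w_H=b,\qquad 2w_{Z_{c,i}}=\Phi_{n+1-i}(b,1),\qquad
2w_{Y_c}=2w_{U_c}=\Phi_n(b,1).
\]
Since $w\le\bar w$, we have $F(w)_p\le w_p$ at all unchanged positions. The same
inequality holds at $Z_{c,i}$ by \eqref{eq-phi}, at $U_c$ because $b\ge15/16$,
and at $Y_c$ because Lucifer can move to $U_c$. At the hub,
\[
2F(w)_H=\Phi_n(b,1)=b+\frac{(1-\delta)\delta^M}{1-\delta^M}\le b+\delta^M .
\]
By \eqref{eq-barrier}, $2\tilde v^t_H\le1-\delta+t\delta^M$. An error of at most
$\epsilon$ at $H$ therefore requires $t\delta^M\ge\delta/2$.
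\end{proof}

We turn to strategy iteration, beginning with the clock. Define
\[
\kappa_0=\frac14,\qquad\kappa_{j+1}=\frac{9^{-L}\kappa_j^2}{1+2\kappa_j},
\qquad\text{so that}\qquad 0<\kappa_j\le9^{-L(2^j-1)}\,4^{-2^j}.
\]

\begin{lemma}\label{lem-clock}
We have $d^1(K_c)\le1/2$, and $d^t(K_c)=\kappa_0$ for $2\le t\le j_c$. For
$j\ge1$, we have $d^t(K_c)=\kappa_j$ when $j_c+2L(j-1)<t\le j_c+2Lj$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-gadgets}, the chain of delays has deficit at most $1/4$ at time
$1$, and hence at all times. So $K_c$ has the deficit of its timer up to time
$j_c$. Afterwards the timer has deficit $0$, and Lemma~\ref{lem-gadgets} gives
$d^t(K_c)=9^{-L}\kappa^2/(1+2\kappa)$ with $\kappa=d^{t-2L}(K_c)$. Since
$t-2L\ge2$, the claim follows by induction on $j$.
\end{proof}

Call $E$ \emph{silent} if $d^t(E)>d^t(K_c)/2$ for both $c$ and all $t\ge1$.
Clearly TRAP is silent. The following lemma is the core of the paper.

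\begin{lemma}\label{lem-key}
Suppose that $E$ is silent, and let $j\ge0$. At time $(2j+4)L+2$, every position
of the clock and of the main part that is not a coin has deficit at most
$\kappa_j$.
\end{lemma}

We first derive the main theorem from it.

\begin{theorem}\label{thm-gap}
Let $n\ge1$ and $m\ge2$. The game $G(n,m,\TRAP)$ has $O(n)$ positions and at most
$m$ actions per player in each position. For all $0<\epsilon\le1/64$ it satisfies
\[
\IV(\epsilon)\ge\tfrac12(4\epsilon)^{1-m^n},\qquad
\IS(\epsilon)\le(n+4)\bigl(2\lceil\log_2\log_2(1/\epsilon)\rceil+4\bigr)+2 .
\]
\end{theorem}

\begin{proof}
For $j=\lceil\log_2\log_2(1/\epsilon)\rceil$ we have $\kappa_j\le\epsilon$. So
Lemma~\ref{lem-key} and \eqref{eq-error} give the second bound.
Lemma~\ref{lem-key} also shows that $H$ has value $1/2$, so Lemma~\ref{lem-vi}
gives the first.
\end{proof}

For $\epsilon=1/128$, the theorem and Lemma~\ref{lem-patience} show that every
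$\epsilon$-optimal stationary strategy has patience $2^{\Omega(m^n/n)}$. Strategy
iteration nevertheless finds one in $O(n)$ iterations. If also $m=n$, then
$\IV(2\epsilon)\ge2^{(Nm)^{\Omega(\IS(\epsilon))}}$, which matches
Theorem~\ref{thm-upper}.

\begin{proof}[Proof of Lemma~\ref{lem-key}]
Put $\theta_{2j-1}=\kappa_j/2$ and $\theta_{2j}=\kappa_j/4$ for $j\ge0$. In
particular $\theta_0=1/16$. Put $t_{-1}=t_0=2$, and $t_k=(k+1)L+2$ for $k\ge1$.
Since $E$ is silent, $S_c$ selects its first argument from time $2$ on.
Lemma~\ref{lem-clock} then says that, for $k\ge-1$,
\begin{equation}\label{eq-clock}
d^t(S_c)=\theta_k\qquad\text{if }k\equiv c\!\!\pmod2\text{ and }t_k\le t<t_{k+2}.
\end{equation}
For odd $k$ we have $\theta_{k+1}=\theta_k/2$. For $k=2j$ we have
$\theta_{k+1}=8\cdot9^{-L}\theta_k^2/(1+2\kappa_j)$. In both cases
\begin{equation}\label{eq-ratio}
4\gamma\theta_k^2\le\theta_{k+1}\le\theta_k/2 .
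\end{equation}

\noindent\textbf{Claim:} For all $k\ge0$, we have $d^{t_k+1}(H)\le\theta_k$.

\medskip
By \eqref{eq-sandwich}, $d^2(U_0)\le1/16$. Hence $d^2(Y_0)=\theta_0$ and
$d^3(H)\le\theta_0$, which is the claim for $k=0$. Now assume the claim for $k$.
Write $\theta=\theta_k$, $b=1-\theta$ and $\tau=t_{k+1}$, and note that
$\tau\ge t_k+n+4$. Let $c\equiv k+1\pmod2$ and $\bar c=1-c$. We follow the run up
to time $\tau+1$.

\medskip
\noindent\emph{The hub stands still.}
Let $t_k<t<\tau$. By \eqref{eq-clock}, $d^t(Y_{\bar c})\ge\theta$ and
$d^t(Y_c)\ge\theta_{k-1}>\theta$. The deficit of $H$ is a convex combination of
these two and is at most $\theta$. Hence $d^t(H)=d^t(Y_{\bar c})=\theta$, and $H$
selects $Y_{\bar c}$ at time $\tau$. Since $d^\tau(S_{\bar c})=\theta$, we obtain
\[
u^t(H)=u^t(Y_{\bar c})=b\qquad\text{for }t_k+1\le t\le\tau .
\]

\noindent\emph{Copy $c$ is prepared.}
By settling, at times $t_k+2,\dots,\tau$ we have $u(V)=1/(1+\theta)$, and so
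\[
u(J)=\pi:=b+\frac{\gamma\theta^2}{1+\theta} .
\]
At these times $\theta/2\le d(V)\le d(J)<\theta$. Moreover, by \eqref{eq-ratio},
\begin{equation}\label{eq-close}
0<1-\frac b\pi\le\frac{\pi-b}{b}=\frac{\gamma\theta^2}{1-\theta^2}
\le2\gamma\theta^2\le\frac{\theta_{k+1}}2 .
\end{equation}
Before time $\tau$, the second argument of $W_c$ has deficit at least
$\theta_{k-1}/2\ge\theta$. So $W_c$ selects $J$, and $u(W_c)=\pi$, at times
$t_k+3,\dots,\tau$. By settling and \eqref{eq-phi}, applied for $i=n,\dots,1$,
\[
u^t(Z_{c,i})=\Phi_{n+1-i}(b,\pi)\qquad\text{for }t_k+n+4-i\le t\le\tau .
\]
In particular $u(Z_{c,1})>b\ge15/16$ at times $\tau-1$ and $\tau$. So $U_c$
selects $Z_{c,1}$ at times $\tau$ and $\tau+1$.

\medskip
\noindent\emph{The hub and the prize switch together.}
At time $\tau$ the deficit of $S_c$ drops to $\theta_{k+1}\le\theta/2$. Both
arguments of $Y_c$ now have deficit less than $\theta=d^\tau(Y_{\bar c})$, so $H$
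selects $Y_c$ at time $\tau+1$. Also $\theta_{k+1}/2\le\theta/4<d^\tau(J)$, so
$W_c$ selects its second argument at time $\tau+1$. Therefore
\[
\pi':=u^{\tau+1}(W_c)=1-\theta_{k+1}/2 .
\]

\noindent\emph{The valuation jumps.}
Fix the distributions that $x^{\tau+1}$ uses at $Z_{c,n},\dots,Z_{c,1}$. Applying
\eqref{eq-eval} to these positions in turn expresses $u(Z_{c,1})$ as a function
$\Psi(u(H),u(W_c))$. This function is monotone and positively homogeneous. The
distributions are maximin for the valuations at time $\tau$, so
$\Psi(b,\pi)=\Phi_n(b,\pi)>b$.

Let $b'=u^{\tau+1}(H)$, so that $b'\ge b>0$. By the selections found above,
\begin{equation}\label{eq-jump}
b'=\min\bigl(1-\theta_{k+1},\ \Psi(b',\pi')\bigr).
\end{equation}
Using \eqref{eq-close}, we get
$b'\le1-\theta_{k+1}\le(1-\theta_{k+1}/2)^2\le\pi'b/\pi$. Thus
$\pi'\ge b'\pi/b$, and
\[
\Psi(b',\pi')\ \ge\ \Psi\Bigl(b',\frac{b'}{b}\pi\Bigr)
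=\frac{b'}b\,\Psi(b,\pi)\ >\ b' .
\]
The minimum in \eqref{eq-jump} is therefore its first term. That is,
$d^{\tau+1}(H)=\theta_{k+1}$, which proves the claim.

\medskip
It remains to treat the other positions. The first rows of $V$ and of the
$Z_{c,i}$ do not point to TRAP. So by the claim and \eqref{eq-sandwich}, for both
$c$ the deficit is at most $\theta_k$ at $V$ and $J$ from time $t_k+2$, at $W_c$
from time $t_k+3$, at all $Z_{c,i}$ from time $t_k+n+3$, and at $U_c$ from time
$t_k+n+4\le t_{k+1}$. By \eqref{eq-clock}, the same bound holds at $S_c$, and
hence at $Y_c$, from time $t_{k+1}$. At that time $d(K_c)\le4\theta_k$. By
Lemma~\ref{lem-gadgets}, all delay and squaring positions of the clock have
deficit at most $4\theta_k$ at time $t_{k+1}+2L=t_{k+3}$. Its timers have deficit
$0$ by then. Taking $k=2j$ proves the lemma.
\end{proof}

\subsection{Counter machines and the termination of strategy iteration}

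A \emph{two-counter machine} has counters $y_1,y_2$, initially zero, and finitely
many instructions of three kinds: ``increment $y_j$ and go to $q'$''; ``if
$y_j>0$, decrement it and go to $q'$, otherwise go to $q''$''; and ``halt''. It
is undecidable whether such a machine halts \cite{Minsky}. We write $\avg$ for
the average of two numbers.

\begin{lemma}\label{lem-machine}
From a two-counter machine one can compute a finite set $\mathcal I$ with
distinguished elements $o_0,o_1,h^+,h^-$, a vector
$\xi^0\in\{\frac14,\frac12,1\}^{\mathcal I}$, and a map
$f:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ whose coordinates are built
from the variables by $\avg$ and $\max$, such that the iterates
$\xi^s=f^s(\xi^0)$ have the following properties.
\begin{enumerate}
\item All entries of $\xi^s$ lie in $[\frac14,1]$.
\item $\xi^s_{o_c}$ equals $1$ if $s\equiv c\pmod2$, and $\frac14$ otherwise.
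\item The numbers $\Delta_s=\xi^s_{h^+}-\xi^s_{h^-}$ are non-negative, and
$\Delta_0>0$. Some $\Delta_s$ is zero if and only if the machine halts.
\end{enumerate}
\end{lemma}

\begin{proof}
Describe a configuration by a vector $z$ consisting of the counters, an indicator
$a_q\in\{0,1\}$ for each instruction $q$, and $h=\sum_qa_q$. Let $z^0$ be the
initial configuration. To compute the next configuration, keep the counters, set
the new indicators to zero, and add the following contributions, all evaluated at
the old $z$.
\begin{itemize}
\item An increment instruction $q$ adds $a_q$ to $y_j$ and to the indicator of
$q'$.
\item A test instruction $q$ subtracts $\omega=\min(a_q,y_j)$ from $y_j$, adds
$\omega$ to the indicator of $q'$, and adds $a_q-\omega$ to that of $q''$.
\item A halt instruction contributes nothing.
\end{itemize}
Then recompute $h$. This defines a map $g$ built from variables by addition,
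negation and $\max$, where zero is written as $h-h$. So $g$ is positively
homogeneous. The coordinate $h$ of $g^s(z^0)$ is $1$ until a halt instruction has
been executed, and $0$ afterwards.

Give each coordinate $z_i$ two variables $z_i^+$ and $z_i^-$. For every
subexpression $\varphi$ of $g$ we construct an integer $r\ge0$ and expressions
$\varphi^+,\varphi^-$ in $\avg$ and $\max$ such that
$\varphi^+-\varphi^-=2^{-r}\varphi(z^+-z^-)$. Variables have $r=0$, and negation
exchanges the two expressions. Replacing $\varphi^+$ by
$\avg(\varphi^+,\varphi^-)$ raises $r$ by one, so any two expressions
$\varphi,\psi$ can be given the same $r$. Their sum and their maximum are then
represented, with exponent $r+1$, by the pairs
\[
\bigl(\avg(\varphi^+,\psi^+),\ \avg(\varphi^-,\psi^-)\bigr)\quad\text{and}\quad
\bigl(\max(\avg(\varphi^+,\psi^-),\avg(\psi^+,\varphi^-)),\
\avg(\varphi^-,\psi^-)\bigr).
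\]
Represent all coordinates of $g$ with one common $r$, and let $f$ be the
resulting map. Start from $z^+=(1+z^0)/2$ and $z^-=1/2$. By homogeneity, after
$s$ steps $z^+-z^-=2^{-rs-1}g^s(z^0)$, which gives property 3. Add coordinates
$o_0,o_1$ that start at $1$ and $\frac14$ and are exchanged by $f$. This gives
property 2. Property 1 holds because $\avg$ and $\max$ preserve the interval
$[\frac14,1]$.
\end{proof}

We define a game $\Gamma$ with a position $X_i$ for each $i\in\mathcal I$. Let
$f_i(X)$ be the position obtained from the expression $f_i$ by reading the
variable with index $j$ as $X_j$, $\avg$ as $\Coin$, and $\max$ as $\Luc$. At
every time, its deficit is $f_i$ applied to the deficits of the $X_j$. For
$i\in\mathcal I$ and $c\in\{0,1\}$, let
\begin{align*}
X_i&=\Luc\bigl(\mix{\xi^0_iT_4},\ \Del(D_i)\bigr),&
D_i&=\Dan\bigl(\mix{\tfrac18f_i(X)},\ C_0\bigr),\\
C_c&=\Dan(R_c,Q_c),&
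Q_c&=\Luc\bigl(T_3,\ \mix{\tfrac12C_{1-c}}\bigr),\\
R_c&=\Luc\bigl(\mix{\tfrac12X_{o_c}+\tfrac18X_{h^+}},\
\mix{\tfrac14X_*+\tfrac1{16}X_{h^-}}\bigr),&
X_*&=\Luc(X_{o_0},X_{o_1}).
\end{align*}
Dante should close the cycle by selecting both $Q_0$ and $Q_1$. The positions
$R_0$ and $R_1$ take turns distracting him.

\begin{lemma}\label{lem-gamma}
If the machine halts, then from some time on all non-terminal positions of
$\Gamma$ other than coins have deficit $0$. If it does not halt, their deficits
are $O(24^{-t})$, and $d^t(C_0)>24^{-t}$ for all $t\ge4$.
\end{lemma}

\begin{proof}
Let $\sigma_s=24^{-s}/4$. Suppose that $\Delta_0,\dots,\Delta_{s-1}$ are
positive, and let $c\equiv s\pmod2$. We show by induction on $s$ that at time
$4+s$:
\begin{enumerate}
\item[(a)] $d(X_i)=\sigma_s\xi^s_i$ for all $i$;
\item[(b)] every $D_i$ selects its first argument;
\item[(c)] $C_c$ selects $R_c$, and if $s\ge1$ then $C_{1-c}$ selects $Q_{1-c}$.
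\end{enumerate}
Whenever the equalities in (a) hold, Lemma~\ref{lem-machine} gives
\begin{equation}\label{eq-lure}
d(R_c)=\sigma_s\bigl(\tfrac12+\tfrac18\xi^s_{h^+}\bigr),\qquad
d(R_{1-c})=\sigma_s\bigl(\tfrac14+\tfrac1{16}\xi^s_{h^-}\bigr)
=\tfrac12d(R_c)-\tfrac1{16}\sigma_s\Delta_s .
\end{equation}

Let $s=0$. By \eqref{eq-sandwich}, $d^2(D_i)\le1/8$. So from time $3$ on,
$\Del(D_i)$ has deficit at most $1/24<\xi_i^0/4$. By Lemma~\ref{lem-timer}, the
equalities in (a) hold at times $3$ and $4$. At time $3$ we have
$d(R_0)<1/4\le d(Q_0)$, which gives (c). Finally,
$d^3(C_0)\ge d^4(C_0)\ge\sigma_0/2$, while the first argument of $D_i$ has
deficit at most $\sigma_0/8$ at time $3$. This gives (b).

Now assume (a)--(c) at time $4+s$. At this time $T_3$ has deficit $0$, so
$d(Q_{1-c})=d(R_c)/2$. By \eqref{eq-lure},
\[
\sigma_s/4\ \le\ d(R_{1-c})\ \le\ d(C_{1-c})\ \le\ d(R_c)/2\ <\ d(R_c)=d(C_c).
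\]
In particular $d(C_0)\ge\sigma_s/4$. The first argument of $D_i$ has deficit
$\sigma_s\xi^{s+1}_i/8\le\sigma_s/8$, so (b) holds at time $5+s$. At that time
$T_4$ has deficit $0$ and $\Del(D_i)$ has deficit $\sigma_s\xi^{s+1}_i/24$, which
gives (a) for $s+1$. Moreover, at time $4+s$ we have
$d(Q_c)\le d(R_c)/4<d(R_c)$, so $C_c$ selects $Q_c$ at time $5+s$.

If $\Delta_s>0$, then $d(R_{1-c})<d(Q_{1-c})$ by \eqref{eq-lure}. So $C_{1-c}$
selects $R_{1-c}$ at time $5+s$, and the induction continues. If the machine
never halts, this happens for every $s$. Then at time $4+s$, for $s\ge1$, all
non-terminal positions other than coins have deficit at most $\sigma_s$. Also
$d^t(C_0)\ge\sigma_{t-4}/4>24^{-t}$ for $t\ge4$.

If $\Delta_s=0$, then $s\ge1$ and the two arguments of $C_{1-c}$ are tied. This
position is not switched, so it still selects $Q_{1-c}$ at time $5+s$. At that
time $d(C_0)=d(C_1)/2$ and $d(C_1)=d(C_0)/2$. Hence $C_0$, $C_1$, $Q_0$ and $Q_1$
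have deficit $0$. One step later the same holds for every $D_i$. After one more
step it holds for every $\Del(D_i)$ and $X_i$, and therefore for all remaining
positions that are not coins.
\end{proof}

\begin{theorem}\label{thm-term}
It is undecidable whether strategy iteration, started from the uniform strategy,
terminates on a given game with two actions per player in each position.
\end{theorem}

\begin{proof}
If the machine halts, then $v^t=v$ in $\Gamma$ for some $t$, by
Lemma~\ref{lem-gamma} and \eqref{eq-error}. Otherwise $d^t(C_0)$ is always
positive and tends to $0$, so the valuation of $C_0$ never reaches its value.
\end{proof}

Consequently, no computable function of the size of the game bounds the length of
the terminating runs.

\subsection{Predicting the rate of convergence}\label{sec-rate}

In this section the game is fixed and $\epsilon\to0$, so hidden constants may
depend on the game. We first connect the two constructions.

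\begin{theorem}\label{thm-rate}
From a two-counter machine and an integer $n\ge1$ one can compute a game with two
actions per player in each position such that
$\IV(\epsilon)=\Omega(\epsilon^{1-2^n})$ and
\[
\IS(\epsilon)=\begin{cases}
O(\log(1/\epsilon))&\text{if the machine does not halt,}\\
\Omega(\epsilon^{-2^{n-1}})&\text{if it halts.}
\end{cases}
\]
In particular, it is undecidable whether $\IS(\epsilon)=O(\log(1/\epsilon))$ for
a given game of this kind.
\end{theorem}

\begin{proof}
The game is $G(n,2,E)$ with $E=\Luc(T_{12L},C_0)$, where $C_0$ belongs to
$\Gamma$. No pointer leaves $\Gamma$, so Lemma~\ref{lem-gamma} still applies. In
both cases we shall see that $H$ has value $1/2$, so the bound on $\IV$ follows
from Lemma~\ref{lem-vi}.

Suppose that the machine does not halt. We check that $E$ is silent. For
$t\le12L$, the inequality $d^t(E)>d^t(K_c)/2$ follows from
Lemmas~\ref{lem-timer} and~\ref{lem-clock}. For $t>12L$ we have
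$d^t(K_c)=\kappa_j$ for some $j$ with $t\le j_c+2Lj\le(2j+4)L$. Thus $j\ge5$,
which implies $2(2^j-1)\ge3(2j+4)$. Hence
\[
\kappa_j\le9^{-L(2^j-1)}\le27^{-(2j+4)L}\le27^{-t}<d^t(C_0)\le d^t(E).
\]
So Lemma~\ref{lem-key} applies, and $H$ has value $1/2$. Together with
Lemma~\ref{lem-gamma} and \eqref{eq-error}, it gives
$\IS(\epsilon)=O(\log(1/\epsilon))$.

Suppose that the machine halts. From some time on, $E$ has deficit $0$. Two steps
later so do $S_c$ and $W_c$, and from then on $u(Y_c)=u(U_c)$. Let $b=2v_H$,
which lies in $[15/16,1]$. The equation $F(v)=v$ and \eqref{eq-phi} give
$b\ge\Phi_n(b,1)$, and this forces $b=1$. Thus $H$ and all $Z_{c,i}$ have value
$1/2$. Since $v^t\to v$, their valuations are eventually positive, and eventually
$U_c$ always selects $Z_{c,1}$.

For $b,\pi>0$, the matrix
$\left(\begin{smallmatrix}\pi&b\\0&\pi\end{smallmatrix}\right)$ has a unique
maximin strategy. It plays the first row with probability $1/(2-b/\pi)$ if
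$b<\pi$, and with probability $1$ otherwise. So if $Z_{0,i+1}$ and $Z_{1,i+1}$
have equal valuations from some large time on, then one step later $Z_{0,i}$ and
$Z_{1,i}$ have equal distributions and equal valuations, and this persists.
Starting from $W_0$ and $W_1$, we conclude that the two copies eventually agree.

For large $t$, put $b_t=u^t(H)=u^t(Z_{c,1})$, $\pi_t=u^t(Z_{c,2})$ and
$\rho_t=1-b_t/\pi_t$. Let $\alpha_t$ be the probability of the first row at
$Z_{c,1}$. We have $\alpha_t<1$, since otherwise Lucifer could keep play among
$H$, $Y_c$, $U_c$ and $Z_{c,1}$ forever, making $b_t=0$. The first column of
$Z_{c,1}$ shows that $b_t\le\alpha_t\pi_t$, so $\rho_t\ge1-\alpha_t>0$. It
follows that $\alpha_{t+1}=1/(1+\rho_t)$, and
\[
\rho_{t+1}\ge1-\alpha_{t+1}=\frac{\rho_t}{1+\rho_t}.
\]
Therefore $1/\rho_t\le t+O(1)$. On the other hand, $v^t\le F(v^t)$ and
\eqref{eq-phi} give $\pi_t\le\Phi_{n-1}(b_t,1)$, that is,
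$\rho_t\le(1-b_t)^{2^{n-1}}$. So the error $(1-b_t)/2$ at $H$ is
$\Omega(t^{-1/2^{n-1}})$, as required.
\end{proof}

We end by showing that nothing similar happens for value iteration. The proof is
a short application of the semi-algebraic description of discounted values, which
goes back to Bewley and Kohlberg \cite{BK}. We use two standard facts \cite{BPR}.
The first-order theory of the reals is decidable. A positive semi-algebraic
function on $(0,1)$ is continuous near $0$ and asymptotic there to $C\lambda^r$,
for some $C>0$ and some rational $r$.

\begin{theorem}\label{thm-vi}
From any game one can compute a rational number $a\ge0$ such that
$\IV(\epsilon)=O(\log(1/\epsilon))$ if $a=0$, and
$\IV(\epsilon)=\Theta(\epsilon^{-a})$ if $a>0$.
\end{theorem}

\begin{proof}
The map $F$ and its least fixed point $v$ are first-order definable. If $v=0$,
take $a=0$. Otherwise let $\nu$ be the least positive entry of $v$.

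For $0<\lambda<1$, let $w_\lambda$ be the unique fixed point of the contraction
$(1-\lambda)F$ on $[0,1]^N$. By monotonicity, $w_\lambda\le(1-\lambda)v$, and
$w_\lambda$ increases as $\lambda$ decreases. Its limit as $\lambda\to0$ is a
fixed point of $F$ below $v$, and hence equals $v$. So the semi-algebraic function
$\|v-w_\lambda\|_\infty$ is at least $\lambda\nu$ and tends to $0$. It is
therefore asymptotic to $C\lambda^r$ for a rational $r\in(0,1]$. We can find $r$
by trying all rationals, since each trial is a first-order sentence. Put
$a=1/r-1$. For small $\epsilon$ there is a number
$\lambda(\epsilon)=\Theta(\epsilon^{1+a})$ with
$\|v-w_{\lambda(\epsilon)}\|_\infty=\epsilon$.

For the lower bound, note that
$F(w_\lambda)=w_\lambda+\lambda F(w_\lambda)\le w_\lambda+\lambda$. By
\eqref{eq-barrier} with $\lambda=\lambda(2\epsilon)$, we get
$\IV(\epsilon)\ge\epsilon/\lambda(2\epsilon)=\Omega(\epsilon^{-a})$.

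For the upper bound, let $\lambda=\lambda(\epsilon)$ and $t=\IV(2\epsilon)$. Then
$\tilde v^t\ge(1-2\epsilon/\nu)v\ge(1-2\epsilon/\nu)w_\lambda$. For
$0\le\alpha\le1$ we have
\[
F(\alpha w_\lambda)\ge\alpha F(w_\lambda)=\frac{\alpha}{1-\lambda}\,w_\lambda .
\]
So after $O(1+\epsilon/\lambda)$ further iterations the valuations are at least
$w_\lambda$. Thus $\IV(\epsilon)\le\IV(2\epsilon)+O(\epsilon^{-a})$ for small
$\epsilon$. Summing over the accuracies $\epsilon,2\epsilon,4\epsilon,\dots$
completes the proof.
\end{proof}

\end{document}
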